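\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\def\given{{\hskip1pt|\hskip1pt}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{A proof by integration that every strategy is either Bayesian or improper}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The article gives a short self-contained proof of the theorem that a recognition strategy is improper exactly when it is not Bayesian.
A better strategy is written down by an explicit formula and is checked by one integration, with no use of duality, separation, induction or optimality conditions.
\end{abstract}

\section{Introduction}
When the statistical model of an object is unknown, a recognition strategy has a separate risk for every possible model.
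The main theorem of Schlesinger and Vodolazskiy \cite[Theorem 1]{sv}, which also appears in \cite{sv2015}, leaves a strategy two possibilities.
Either it minimizes some weighted sum of these risks, or another strategy lowers all of them at once.
The statement is a relative of Wald's complete class theorem \cite{wald} and of Pearce's lemma \cite[Lemma 3]{pearce}.

The theorem has one difficult step.
A non-Bayesian strategy loses to some competitor for every choice of weights, but the competitor changes with the weights.
One has to find proportions in which the competitors can be mixed into a single strategy that wins on every model.
A small example shows that these proportions can simply be measured.

\begin{example}\label{polygon}
Let an object have three states and no observable signal.
The probabilities of the states are $(0.8,\,0,\,0.2)$ in the first model and $(0,\,0.6,\,0.4)$ in the second.
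The strategy $q_i$ always names the state $i$, and its risk is the probability of an error.
The pairs of risks of $q_1$, $q_2$, $q_3$ are $(0.2,\,1)$, $(1,\,0.4)$, $(0.8,\,0.6)$.
Replacing $q_3$ with $q_1$ or with $q_2$ lowers the risks by
$$g_1=(0.6,\,-0.4) \qquad\text{or}\qquad g_2=(-0.2,\,0.2).$$
Neither replacement wins on both models.
However, for every non-zero pair $\tau\ge 0$ of weights one of the scalar products $\langle\tau,g_1\rangle$, $\langle\tau,g_2\rangle$ is positive, so $q_3$ is not Bayesian.
For the same reason the polygon
$$\{\tau\ge 0 : \ \langle\tau,g_1\rangle\le 0.6,\ \ \langle\tau,g_2\rangle\le 0.6\}$$
is bounded. Its vertices are $(0,0)$, $(1,0)$, $(9,12)$, $(0,3)$.
Let us give each side an outer normal as long as the side itself.
These normals are $(0,-1)$, $20g_1$, $45g_2$, $(-3,0)$, and their sum is zero because the boundary closes up. Hence
$$20g_1+45g_2=(3,1),$$
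and the mixture of $q_1$ and $q_2$ in the proportion $20:45$ is better than $q_3$ on both models.
\end{example}

The example relies on Minkowski's classical relation that the normals of a bounded polyhedron, weighted with the areas of its faces, sum to zero.
We will replace the polyhedron with a smooth decaying function.
Then no geometry is left, and the difficult step becomes the fundamental theorem of calculus.

\section{Basic definitions}
The setting is that of \cite{sv}.
There are finite non-empty sets $X$ of signals, $Y$ of states, $Z$ of values of the learning data and $\Theta$ of models.
In a model $\theta$ a triple $(x,y,z)$ has probability $p_{XY}(x,y;\theta)\,p_Z(z;\theta)$.
A real number $\omega(y,y')$ is the loss for naming the state $y'$ when the object is in the state $y$.

\begin{definition}
A strategy $q$ assigns to every pair $(x,z)$ a probability distribution $q(\cdot\given x,z)$ on $Y$.
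Its risk on a model $\theta$ is
$$R(q,\theta)=\sum_{x,y,z}p_{XY}(x,y;\theta)\,p_Z(z;\theta)\sum_{y'}q(y'\given x,z)\,\omega(y,y').$$
\end{definition}

We write $Q$ for the set of strategies and $q_1,\dots,q_m$ for all the deterministic strategies, those that take only the values $0$ and $1$.
Let $K=[0,\infty)^\Theta$, and let $T$ be the set of weight functions, that is, of $\tau\in K$ with $\sum_\theta\tau(\theta)=1$.
The notation $\langle\tau,g\rangle$ stands for $\sum_\theta\tau(\theta)g(\theta)$.

\begin{definition}
A strategy is Bayesian with respect to $\tau\in T$ if it minimizes the weighted risk $\sum_\theta\tau(\theta)R(q,\theta)$ over $q\in Q$.
It is Bayesian if this holds for at least one $\tau\in T$.
\end{definition}

\begin{definition}
A strategy $q^*$ dominates $q^0$ if $R(q^*,\theta)<R(q^0,\theta)$ for every $\theta\in\Theta$.
A dominated strategy is improper.
\end{definition}

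Two properties of the risk will be used.
First, it is linear in $q$, so a mixture of strategies is a strategy whose risk is the same mixture of risks.
Second, every weighted risk is minimized by one of $q_1,\dots,q_m$. Indeed,
\begin{equation}\label{pointwise}
\sum_\theta\tau(\theta)R(q,\theta)=\sum_{x,z}\sum_{y'}q(y'\given x,z)\,L_\tau(x,z,y'),
\end{equation}
where $L_\tau(x,z,y')=\sum_{\theta,y}\tau(\theta)\,p_Z(z;\theta)\,p_{XY}(x,y;\theta)\,\omega(y,y')$,
and it is enough to choose for each pair $(x,z)$ a decision $y'$ with the least $L_\tau(x,z,y')$.

\section{Improper and Bayesian strategies.}

\begin{theorem}\label{dichotomy}
A strategy $q^0\in Q$ is improper if and only if it is not Bayesian.
\end{theorem}
\begin{proof}
A strategy that dominates $q^0$ has a smaller weighted risk for every $\tau\in T$, so an improper strategy is not Bayesian.

Now let $q^0$ be not Bayesian and let $g_i(\theta)=R(q^0,\theta)-R(q_i,\theta)$.
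The continuous function $\max_i\langle\tau,g_i\rangle$ is then positive on the compact set $T$, so it is at least some $\delta>0$ there.
By homogeneity, for all $\tau\in K$
\begin{equation}\label{growth}
S(\tau):=\sum_{i=1}^m e^{\langle\tau,g_i\rangle}\ \ge\ e^{\delta\sum_\theta\tau(\theta)}.
\end{equation}
Let us put
\begin{equation}\label{formula}
\lambda_i=\int_K\frac{e^{\langle\tau,g_i\rangle}}{S(\tau)^2}\,d\tau,\qquad
\Lambda=\sum_{i=1}^m\lambda_i,\qquad
q^*=\frac1\Lambda\sum_{i=1}^m\lambda_i\,q_i .
\end{equation}
The integrands are positive and do not exceed $1/S$. So $0<\lambda_i<\infty$ by (\ref{growth}), and $q^*$ is a strategy.
It dominates $q^0$ because for every model $\theta$
\begin{equation}\label{chain}
\Lambda\big[R(q^0,\theta)-R(q^*,\theta)\big]
=\sum_{i=1}^m\lambda_i\,g_i(\theta)
=-\int_K\frac{\partial(1/S)}{\partial\tau(\theta)}\,d\tau
=\int_{K_\theta}\frac1S\ >0 .
\end{equation}
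Here $K_\theta$ is the face $\tau(\theta)=0$ of $K$.
The last equality is integration in the variable $\tau(\theta)$ from $0$ to $\infty$, where $1/S$ vanishes by (\ref{growth}).
\end{proof}

The integral over $K_\theta$ is taken in the remaining $|\Theta|-1$ variables; for a single model it means the number $1/S(0)$.
Integrating one variable first is legitimate because the derivative in (\ref{chain}) is a linear combination of the integrable functions from (\ref{formula}).

The second part of the proof uses $q^0$ only through the numbers $R(q^0,\theta)$.
With $g_i(\theta)=\alpha(\theta)-R(q_i,\theta)$ the same lines prove the following statement.

\begin{theorem}\label{levels}
Let $\alpha:\Theta\to\mathbb{R}$ satisfy
$$\min_{q\in Q}\sum_\theta\tau(\theta)\big[R(q,\theta)-\alpha(\theta)\big]<0\quad\text{for every }\tau\in T.$$
Then the strategy (\ref{formula}) satisfies $R(q^*,\theta)<\alpha(\theta)$ for every $\theta\in\Theta$.
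\end{theorem}

The proof gives more than the existence of a better strategy.

\begin{example}
It is argued in \cite{sv} that maximum likelihood strategies are usually not Bayesian and therefore can be improved.
Let $q^0$ be such a strategy, or any other non-Bayesian one.
A deterministic strategy chooses its decisions for different pairs $(x,z)$ freely, so by (\ref{pointwise}) the sum $S$ splits into a product,
$$S(\tau)=e^{\sum_\theta\tau(\theta)R(q^0,\theta)}\prod_{x,z}\sum_{y'}e^{-L_\tau(x,z,y')}.$$
The same splitting turns (\ref{formula}) into
$$q^*(y\given x,z)=\int_K\frac{e^{-L_\tau(x,z,y)}}{\sum_{y'}e^{-L_\tau(x,z,y')}}\cdot\frac{d\tau}{\Lambda S(\tau)},
\qquad \Lambda=\int_K\frac{d\tau}{S(\tau)}.$$
So one draws unnormalized weights $\tau$ with density proportional to $1/S$ and then names a state $y$ with probability proportional to $e^{-L_\tau(x,z,y)}$.
This rule is better than $q^0$ whichever model is true.
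\end{example}

\section{A comparison with known proofs.}
The proof in \cite{sv} quotes the existence of a saddle point of a bilinear function and derives four propositions from it.
The textbook proof \cite{ferguson} quotes the theorem on separation of convex sets.
In both cases the difficult step is inside the quoted result.
That step is Ville's theorem of the alternative, which is equivalent to Gordan's theorem and to the minimax theorem \cite[Section 4]{stengel}.
Formulas (\ref{growth})--(\ref{chain}) prove it from the beginning, so they should be compared with complete proofs of these theorems.
The short ones known to us are of two kinds.

Proofs of the first kind reduce the size of the problem.
Loomis \cite{loomis}, whose argument is presented in \cite[Section 5]{stengel}, takes optimal strategies of both players, deletes a row or a column, applies the induction hypothesis and perturbs a strategy to reach a contradiction.
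Voorneveld \cite{voorneveld} removes the variables one by one with Fourier--Motzkin elimination and keeps track of how each new inequality was obtained.
The proof of Theorem \ref{dichotomy} has no recursion and no division into cases.

Proofs of the second kind pose an auxiliary extremal problem, show that it has an exact or approximate solution, derive an optimality condition and read the proportions from it.
This is done with a nearest point in \cite{neumann} and with least squares in \cite{dax,contesse}.
The closest to ours is the proof of Gordan's theorem in the book of Borwein and Lewis \cite[Section 2.2]{borwein}, from which the sum of exponentials is borrowed.
They use a variational principle to get points where the gradient of $\log S$ is small, and then pass to a convergent subsequence of proportions.

The least squares argument can also be made very brief, and the saving against it is in the steps more than in the number of lines.
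In (\ref{formula}) the proportions are given in advance.
No special point has to be found and no variation around it has to be examined.
Compactness serves only to show that an integral converges, and the number $\delta$ does not enter the answer.
The price is a multiple integral, which ties the proof to real numbers, whereas elimination works in any ordered field.

The identity in (\ref{chain}) is not new in itself.
It is an elementary case of the analogue of Minkowski's relation for log-concave functions \cite{colesanti,cordero,falah}, taken for the function $1/S$ on $K$.
What we have not met in earlier work is its use to prove a theorem of the alternative, and the resulting formula for a dominating strategy.

\section{Minimax deviation strategies.}
The saddle point theorem is quoted in \cite{sv} once more, to find the weights of a minimax deviation strategy \cite[Theorem 7]{sv}.
It is not needed there either.

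Let $r(\theta)=\min_{q\in Q}R(q,\theta)$.
The minimum does not change if it is taken over strategies that ignore $z$, as is done in that theorem.
Indeed, when $\tau$ is concentrated on one model, the best decision in (\ref{pointwise}) can be chosen independently of $z$.

\begin{definition}
A minimax deviation strategy is a strategy that minimizes $\max_\theta\big[R(q,\theta)-r(\theta)\big]$ over $q\in Q$.
\end{definition}

\begin{theorem}
Every minimax deviation strategy $q^0$ is Bayesian with respect to every weight function $\tau^*$ that maximizes over $T$ the function
$$\Phi(\tau)=\min_{q\in Q}\sum_\theta\tau(\theta)\big[R(q,\theta)-r(\theta)\big].$$
\end{theorem}
\begin{proof}
For any $c>\Phi(\tau^*)$ Theorem \ref{levels} with $\alpha(\theta)=r(\theta)+c$ gives a strategy whose deviations $R(q,\theta)-r(\theta)$ are all less than $c$.
By the choice of $q^0$ its deviations are also less than every such $c$, so none of them exceeds $\Phi(\tau^*)$. Therefore
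$$\sum_\theta\tau^*(\theta)\big[R(q^0,\theta)-r(\theta)\big]\le\Phi(\tau^*)
=\min_{q\in Q}\sum_\theta\tau^*(\theta)\big[R(q,\theta)-r(\theta)\big].$$
Adding $\langle\tau^*,r\rangle$ to both sides shows that $q^0$ minimizes the weighted risk.
\end{proof}

Both $q^0$ and $\tau^*$ exist, since they are extremal points of continuous functions on the compact sets $Q$ and $T$.

\section{Conclusion}
The division of strategies into Bayesian and improper ones follows from one observation.
For a non-Bayesian strategy the function $1/S$ is positive on the faces of the orthant and decays exponentially at infinity, so each of its partial derivatives has a negative integral.
Up to a common positive factor, these integrals are the changes of the risks when the strategy is replaced with the mixture (\ref{formula}).
The argument covers all finite objects, learning data, loss functions and randomized strategies considered in \cite{sv}, and it removes both appeals to duality made there.

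\end{document}
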